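# Carving Channels: The Last-Layer Geometry of Deep Networks Trained with Mixup

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained with mixup arrange their last-layer activations in long channels along the decision boundaries. Fisher, Meng and Papyan discovered this configuration and found that the unconstrained features model predicts a hexagon instead. We prove that channels are a property of the optimal networks themselves.

Consider a sufficiently wide ReLU network of depth $n\ge2$, a training set in general position, $\mathrm{Beta}(\alpha,\alpha)$ mixing of distinct examples, and weight decay $\varepsilon\to0$. At every global minimizer, the clean logits collapse, up to bounded error, onto a regular simplex with margin $\log(1/\varepsilon)/(1+\alpha+2/n)$. This holds for arbitrary class sizes. A typical mixture of two classes stays near their decision boundary, while its margin against every other class is asymptotically at least $1+\alpha+2/n$ times the clean margin. Every network within a constant factor of the optimal excess objective also has channels, with the sharp factor $1+\alpha$.

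It follows that mixup acts on clean inputs as label smoothing of strength $\varepsilon^{1/(1+\alpha+2/n)}$. We also determine the margin when examples may be mixed with themselves. Finally, we prove that the unconstrained features model has a simplex ETF classifier and a hexagonal limit, so it cannot account for the channels.

## 1 Introduction

Let $(x_a,y_a)$, $a=1,\dots,N$, be a training set with inputs in $\mathbb R^D$ and labels in $\{1,\dots,C\}$, where $C\ge3$ and every class occurs. A network computes last-layer activations $h(x)$, logits $z(x)=Wh(x)$, and probabilities $p(x)=\operatorname{softmax}z(x)$. The rows $w_1,\dots,w_C$ of $W$ are the classifiers.

Under ordinary cross-entropy training, activations and classifiers approach a simplex equiangular tight frame (ETF), a phenomenon known as Neural Collapse (Papyan et al., 2020). Most of its theory uses the *unconstrained features model*, in which each activation is a free variable (Mixon et al., 2020; Fang et al., 2021). The premise is that a sufficiently expressive network behaves as if its activations were free. We show that this premise fails for mixup, even at unlimited width, and that its failure produces the geometry seen in experiments.

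### 1.1 Mixup

Mixup (Zhang et al., 2018) trains on the inputs and targets
$$x_{ab}^\lambda=(1-\lambda)x_a+\lambda x_b,\qquad q_{ab}^\lambda=(1-\lambda)e_{y_a}+\lambda e_{y_b},\qquad \lambda\sim\mathrm{Beta}(\alpha,\alpha),$$
where $\alpha>0$. We call the inputs $x_a$ *clean*. A pair $(a,b)$ is *same-class* or *different-class* according to its labels, and a class $k\notin\{y_a,y_b\}$ is *absent* from it.

### 1.2 Problem Statement

Fisher et al. (2024) observed that different-class activations form channels along the decision boundaries, and suggested that this shape explains mixup's effect on calibration. They also solved the unconstrained features model, assuming an ETF classifier. That solution is hexagonal and lacks the elongation in their FashionMNIST and CIFAR10 plots. They reproduced the elongation with a hand-designed, slightly suboptimal perturbation, and proposed the training dynamics as its possible source. This leaves the following question.

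> *Does the mixup objective itself force a deep network to form channels? If so, what sets their proportions, and how are they related to the network's confidence?*

### 1.3 Contributions

**Geometry of trained networks.** We analyze ReLU networks with weight decay on all parameters, with no assumption on the learned features or classifier.

- **Clean activations.** When distinct examples are mixed, the clean logits collapse to a simplex ETF. We determine its size up to an additive constant.
- **Different-class activations.** These follow the decision boundary and extend well beyond the clean simplex. Hexagonal networks miss the optimal excess objective by an unbounded factor.
- **Calibration.** The confidence deficit on clean inputs is a power of the weight decay, with an exponent determined by $\alpha$ and the depth.

**Limits of unconstrained features.** We prove the ETF assumption of Fisher et al. and show that their model has no elongation as weight decay vanishes.

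### 1.4 Results Summary

Let $L=\log(1/\varepsilon)$. The table gives logit gaps divided by $L$, as $\varepsilon\to0$.

| Model | Gap at a clean input | Gap to an absent class at a typical mixture |
|---|---|---|
| Depth $n$, distinct pairs (Theorem 2.1) | $\dfrac1{1+\alpha+2/n}$, for every example and wrong class | $\ge1$ |
| Depth $n$, all $N^2$ pairs (Theorem 2.3) | $\dfrac{1+\alpha}{1+\alpha+2/n}$, for the smallest gap | $\ge1$ |
| Unconstrained features (Theorem 3.1) | $1$ | $1$ |

Equal entries correspond to a regular hexagon. A larger entry in the last column corresponds to a channel.

## 2 Deep networks trained with mixup

### 2.1 Model training

We assume that the inputs are in **general position**: they are distinct, and two different segments $[x_a,x_b]$ meet only at a common endpoint. This holds almost surely for independent inputs with a density in dimension $D\ge3$. The labels are arbitrary.

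A network of depth $n\ge2$ computes
$$h_0=x,\qquad h_l=\operatorname{ReLU}(W_lh_{l-1}+b_l)\quad(1\le l<n),\qquad h=h_{n-1},\qquad z=Wh.$$
Its *cost* $R$ is the sum of the squares of all its weights and biases. Subtracting the entropy of the targets turns cross-entropy into Kullback–Leibler divergence. Define
$$\mathcal E(z)=\frac1{N(N-1)}\sum_{a\ne b}\mathbb E_\lambda\,\mathrm{KL}\big(q_{ab}^\lambda\,\|\,p(x_{ab}^\lambda)\big),\qquad 
\mathcal A(z)=-\frac1N\sum_a\log p_{y_a}(x_a).$$
The training objective is
$$J=\mathcal E+\omega\mathcal A+\varepsilon R. \tag{1}$$
Here $\omega\in[0,1]$ is the weight of the pairs $a=b$. Mixing distinct examples gives $\omega=0$. Averaging over all $N^2$ pairs, as Fisher et al. do, gives $\omega=1/(N-1)$ after rescaling $\varepsilon$.

Let $J^*$ be the infimum of (1) over depth-$n$ networks of all finite widths. We call a network **optimal** if $J\le J^*+\varepsilon$, and **$K$-optimal** if $J\le KJ^*$. For each $\varepsilon$, every global minimizer of every sufficiently wide architecture is optimal.

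Throughout, we write
$$\beta=\frac2n,\qquad \delta=\varepsilon^{1/(1+\alpha+\beta)},\qquad \rho=\min(\lambda,1-\lambda),\qquad \Pi=I_C-\tfrac1C\mathbf 1\mathbf 1^\top .$$
Estimates hold for all sufficiently small $\varepsilon$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the data and on fixed parameters such as $\alpha,n,K$. They do not depend on $\varepsilon$, $\omega$, $\lambda$ or the network. The symbols $O_P$ and $o_P$ denote bounds in probability.

### 2.2 Visualizing last-layer activations

For three classes $i,j,k$, take planar unit vectors with $v_i+v_j+v_k=0$, and plot $z_iv_i+z_jv_j+z_kv_k$. When the classifier is an ETF, this is the projection of Fisher et al. up to scale, orientation and centering. The decision boundary between $i$ and $j$ is the ray through $-v_k$.

For a class $k$ absent from $(a,b)$, define the **elongation**
$$\gamma_{abk}(\lambda)=\frac{(z_{y_a}-z_k)(x_{ab}^\lambda)}{(z_{y_a}-z_k)(x_a)} .$$
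For any classifier, this is the ratio of the signed Euclidean distances of $h(x_{ab}^\lambda)$ and $h(x_a)$ from the hyperplane separating $y_a$ from $k$.

### 2.3 Theoretical characterization of the configuration

**Theorem 2.1.** *Let $0\le\omega\le\delta^\alpha$ and fix $K\ge1$. Then $J^*\asymp\delta^{1+\alpha}$, so optimal networks are $2$-optimal. Every $K$-optimal network has $\mathcal E\asymp\delta^{1+\alpha}$ and $R\asymp\delta^{-\beta}$, and satisfies the following.*

*1) **Clean inputs.** For every $a$ and every $k\ne y_a$, we have $p_k(x_a)\asymp\delta$. Equivalently,*
$$\Pi z(x_a)=\frac{L}{1+\alpha+2/n}\,\Pi e_{y_a}+O(1).$$

*2) **Across the boundary.** Let $y_a=i\ne j=y_b$. At $x_{ab}^\lambda$, for all $\lambda\in[0,1]$, we have $p_j\asymp\lambda+\delta$ and $p_i\asymp1-\lambda+\delta$. When $\rho\ge\delta$,*
$$z_j-z_i=\log\frac\lambda{1-\lambda}+O\big((\delta/\rho)^{\alpha/3}\big).$$

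*3) **Along the boundary.** Let $k$ be absent from $(a,b)$, where $a\neq b$. Then*
$$\mathbb E_\lambda\,p_k(x_{ab}^\lambda)\lesssim\delta^{1+\alpha},\qquad \gamma_{abk}(\lambda)\ge1+\alpha-o_P(1).$$
*If the network is optimal, then for all $T\ge1$,*
$$\mathbb P_\lambda\big(p_k(x_{ab}^\lambda)\ge T\varepsilon\big)\lesssim T^{-\alpha/(\alpha+\beta)}, \tag{2}$$
*and $\gamma_{abk}(\lambda)\ge1+\alpha+2/n-o_P(1)$.*

*4) **Classifier.** We have $\|W^\top v\|\asymp\delta^{-1/n}$ for every unit vector $v$ with zero sum and at most three nonzero entries.*

*The factor $1+\alpha$ is sharp. For every $\kappa>\alpha$, there is a $K$ and a family of $K$-optimal networks whose elongations tend to $1+\kappa$.*

The proof is in Appendix A.3.

**Interpretation of Theorem.** In the three-class plot, all clean examples of class $i$ lie within bounded distance of $Lv_i/(1+\alpha+2/n)$. In an optimal network, a typical mixture of $i$ and $j$ lies within $O_P(1)$ of their decision boundary, at least $L-O_P(1)$ from the origin. Its offset from the boundary is given by the log-odds of $\lambda$, so mixtures with $\lambda$ near $1/2$ occupy the middle of the channel.

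When $\alpha+2/n>1$, the clean clusters lie strictly inside the triangle spanned by typical points of the three channels. The different-class curves therefore bend inward between three arms. This includes the default $\alpha=1$ at every depth.

Part 4 says that any three classifiers form a triangle whose angles are bounded away from zero. The orthogonal projection of the activations onto the plane of that triangle is thus a linear image of the plot, with bounded condition number.

### 2.4 The mechanism behind the channels

The target $\log\lambda$ is singular at the clean input, and a predictor with bounded slope cannot follow it. The next inequality measures the resulting loss for any architecture and any data distribution. Put $\Psi(u)=u-\log u$, and note that $\Psi(u)\ge\max(1,u/2,|\log u|)$.

**Theorem 2.2.** *Let $(X,Y),(X',Y')$ be any random pair of labeled examples, independent of $\lambda$, with mixed input $X^\lambda$ and target $q^\lambda$. Suppose that every function $\lambda\mapsto\log p_k(X^\lambda)$ is $M$-Lipschitz, where $M\ge2$. Then*
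$$\mathbb E\,\mathrm{KL}\big(q^\lambda\|p(X^\lambda)\big)\ \ge\ \frac{c_\alpha}{M^{1+\alpha}}\ \mathbb E\Big[\mathbf 1_{\{Y\ne Y'\}}\Psi\big(Mp_{Y'}(X)\big)\Big],$$
*where $c_\alpha>0$ depends only on $\alpha$.*

The proof is in Appendix A.1.

**Interpretation of Theorem.** Slope $M$ leaves a loss of order at least $M^{-(1+\alpha)}$. A predictor that attains this order must typically give wrong classes probability of order $1/M$ at clean inputs. The mean probability it gives to absent classes at mixed inputs is at most its loss, which is much smaller. The logarithms of these two scales have ratio $1+\alpha$, and this is the channel.

In a depth-$n$ network, the weight decay penalty for slope $M$ is at least of order $\varepsilon M^\beta$. Balancing it against the loss gives $M\asymp1/\delta$. We construct networks that attain both orders with no logarithmic loss, which is why part 1 of Theorem 2.1 has bounded error.

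### 2.5 Mixing an example with itself

The condition $\omega\le\delta^\alpha$ says, up to a constant, that self-pairs are no more frequent than mixtures with $\lambda<\delta$. For fixed $\omega>0$, it eventually fails as $\varepsilon\to0$. The next theorem covers the remaining range.

**Theorem 2.3.** *Let $\delta^\alpha\le\omega\le1$. Every optimal network satisfies (2), has $\mathcal E\lesssim L\delta^{1+\alpha}$, and has clean margin*
$$\min_{a,\ k\ne y_a}(z_{y_a}-z_k)(x_a)=\frac{1+\alpha}{1+\alpha+2/n}\,L+\log\omega+o(L).$$

The proof is in Appendix A.4.

**Interpretation of Theorem.** Self-pairs push the clean activations outward, but the margin still falls short of the channels. For fixed $\omega$, the elongation at an example and class attaining the margin is at least $1+\frac{2}{n(1+\alpha)}-o_P(1)$. Since $\mathcal E\to0$, the offset across the boundary still converges in probability to the log-odds. In this regime we do not claim that all clean gaps are equal.

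### 2.6 Calibration

Under Theorem 2.1, every training example is classified correctly, and
$$1-p_{y_a}(x_a)\ \asymp\ \varepsilon^{1/(1+\alpha+2/n)}\ \asymp\ \mathcal E^{1/(1+\alpha)} . \tag{3}$$
Every wrong class receives a comparable share of this probability. Mixup therefore acts as label smoothing, with a strength that grows with $\alpha$. By comparison, ordinary training of the same networks gives $1-p_{y_a}(x_a)\lesssim\varepsilon L^{\beta}$ (Appendix A.3).

The channels are what make this smoothing compatible with a small loss. If absent classes kept their clean probabilities along the segments, the excess loss would be at least of order $\delta$, far above $\delta^{1+\alpha}$.

The same law holds on fresh data in a signal-plus-noise model. Let $X=\mu_Y+\xi$, where $\mu_1,\dots,\mu_C$ are linearly independent and every class has positive probability. The noise $\xi$ is a unit vector orthogonal to all $\mu_k$, and its law may depend on $Y$. Assume that $\mathbb E\|\xi-\xi'\|^{-2\alpha}<\infty$ for independent copies. Uniform noise on a sphere of dimension greater than $2\alpha$ is an example.

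**Theorem 2.4.** *In this model, let $n\ge3$ and $J=\mathcal E+\varepsilon R$, where $\mathcal E$ is the population excess mixup loss over independent pairs. Then $J^*\asymp\delta^{1+\alpha}$. Every $K$-optimal network satisfies*
$$\mathbb E[1-p_Y(X)]\asymp\delta,\qquad \Pi z(X)=\frac{L}{1+\alpha+2/n}\,\Pi e_Y+O_P(1),$$
*and gives absent classes mean probability $O(\delta^{1+\alpha})$ at mixed inputs.*

The proof is in Appendix A.5.

**Interpretation of Theorem.** The configuration lowers confidence even when the classes are perfectly separable. Such smoothing can correct an overconfident model, but it can also overshoot. This agrees qualitatively with the WideResNet calibration errors of Fisher et al., which are $0.024$ without mixup, $0.013$ at $\alpha=0.4$, and $0.077$ at $\alpha=1$.

## 3 Unconstrained features model for mixup

With $q_{ij}^\lambda=(1-\lambda)e_i+\lambda e_j$, the model of Fisher et al. is
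$$\min_{W,\,h}\ \mathbb E_\lambda\frac1{C^2}\sum_{i,j}\Big(\mathrm{CE}(Wh_{ij}^\lambda,q_{ij}^\lambda)+\frac{\lambda_H}2\|h_{ij}^\lambda\|^2\Big)+\frac{\lambda_W}2\|W\|_F^2, \tag{4}$$
where $h_{ij}^\lambda\in\mathbb R^d$, $d\ge C-1$, and $\lambda_W,\lambda_H>0$. In this section $\varepsilon=\sqrt{\lambda_W\lambda_H}$. We take the features to be optimal for every $\lambda$, which changes a minimizer only on a null set.

**Theorem 3.1.** *Problem (4) has a minimizer, and every minimizer satisfies the following.*

*1) **Classifier.** For every $\varepsilon>0$, the matrix $WW^\top$ is a uniquely determined multiple of $\Pi$. Thus $W$ is zero or a simplex ETF.*

*2) **Features.** For small $\varepsilon$, we have $W\ne0$ and, uniformly in $i,j,k,\lambda$,*
$$\operatorname{softmax}(Wh_{ij}^\lambda)_k\asymp(q_{ij}^\lambda)_k+\varepsilon .$$

The proof is in Appendix A.6.

**Interpretation of Theorem.** After division by $L$, the three-class plot converges to the six segments from $v_i$ to $v_i+v_j$, $i\ne j$. These form a regular hexagon, and the elongation tends to $1$. Free features pay nothing for varying quickly with $\lambda$, so they follow $\log\lambda$ down to $\lambda\asymp\varepsilon$. The networks of Theorem 2.1 stop at the much larger scale $\delta$.

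## 4 Related work

The closest work is Fisher et al. (2024), to whom the channel phenomenon, model (4), and the proposed link to calibration are due. Zhao et al. (2024) study unconstrained features with finitely many soft labels. They show that the leading geometry depends only on the supports of the labels, while a bounded component fits the log-odds. This anticipates the vertices of the hexagon. Our proof of Theorem 3.1 uses the familiar convex reformulation of such models (Zhu et al., 2021; Thrampoulidis et al., 2022).

Chidambaram et al. (2022) characterize the mixup-optimal predictor without a norm penalty. On finite training sets it has full confidence at the clean inputs, and (3) gives the rate at which regularized networks approach this limit. Chidambaram and Ge (2024) bound the mixup loss from below in terms of output variance. Thulasidasan et al. (2019) documented the effect of mixup on calibration, and Zhang et al. (2022) analyzed it for linear classifiers on Gaussian data. The connection to label smoothing appears in Carratino et al. (2022). Our contribution on this point is the exponent and its relation to the geometry.

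Beyond unconstrained features, Neural Collapse under ordinary labels has been studied for shallow networks (Hong and Ling, 2024), networks ending in linear layers (Jacot et al., 2024), and residual networks and transformers of growing depth (Súkeník et al., 2025). Depth can also favor other configurations (Garrod et al., 2026). With hard labels, weakly regularized homogeneous networks maximize the normalized margin (Wei et al., 2019), and their cost grows at most polylogarithmically in $1/\varepsilon$. Theorem 2.1 shows that under mixup it grows polynomially.

We borrow two tools. One is the Radon-transform representation of two-layer networks and its behavior under dilation (Ongie et al., 2020). The other is the layer rescaling that produces the exponent $2/n$ (Neyshabur et al., 2015). We know of no earlier derivation of mixup's elongated channels from a training objective.

## 5 Conclusion

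Mixup and weak weight decay force wide ReLU networks to form channels on every training set in general position. The cause is the logarithmic singularity of the target at each clean input. The network resolves it only to scale $\delta$, which fixes the clean confidence, while the mixed inputs require a much larger margin against absent classes.

Our results concern near-minimizers as $\varepsilon\to0$, with constants that depend on the data. They do not address training dynamics, normalization layers, or the frozen-classifier experiment of Fisher et al. For networks, we do not prove that $W$ is an ETF or that same-class mixtures align with it. We also leave open the exact channel length of an optimal network, which our bounds place between $L-O_P(1)$ and $O(1/\delta)$.

## Appendix A: Proofs

Let $\Phi(t)=e^t-1-t$, so that $\Phi(t)\gtrsim\min(t^2,|t|)$. We use the decomposition into nonnegative terms
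$$\mathrm{KL}(q\|p)=\sum_{k:\,q_k>0}q_k\,\Phi\Big(\log\frac{p_k}{q_k}\Big)+\sum_{k:\,q_k=0}p_k . \tag{5}$$
The Beta density is $\asymp\rho^{\alpha-1}$, so $\mathbb P(\rho\le t)\lesssim t^\alpha$. If a nonnegative variable $U$ satisfies $\mathbb P(U\le t)\lesssim t^\alpha$ for all $t>0$, summation over dyadic ranges gives
$$\mathbb E(1+U/\delta)^{-\kappa}\lesssim\delta^\alpha\qquad(\kappa>\alpha). \tag{6}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1/3]$ and $\chi(t)+\chi(1-t)=1$. Let $\Gamma$ be the union of the segments $[x_a,x_b]$.

### A.1 Proof of Theorem 2.2

Condition on a pair with $Y\ne Y'$. Put $u=Mp_{Y'}(X)$ and $t=\log(p_{Y'}(X^\lambda)/\lambda)$. By (5), the divergence is at least $\lambda\Phi(t)$. For $\lambda=\tau/M$ with $0<\tau\le1$, the Lipschitz assumption gives
$$|t-\log u+\log\tau|\le1 .$$

**Case $\log u\le-4$.** For $\tau\in[1/2,1]$, we have $t\le\log u+2$. Hence $\Phi(t)\ge-\log u-3\ge\Psi(u)/5$.

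**Case $\log u\ge4$.** For $\tau\in[1/2,1]$, we have $t\ge\log u-1\ge3$. Hence $\Phi(t)\ge e^t/2\ge\Psi(u)/(2e)$.

**Case $|\log u|<4$.** For $\tau\in[e^{-7},e^{-6}]$, we have $t\ge1$. Hence $\Phi(t)\ge e-2$, while $\Psi(u)\le e^4$.

In each case $\Phi(t)\ge c\Psi(u)$ on a fixed interval of $\tau$, with an absolute constant $c>0$. There $\lambda\le1/2$, so the Beta density is at least a constant, depending only on $\alpha$, times $\lambda^{\alpha-1}$. Integration gives the lower bound $c_\alpha M^{-(1+\alpha)}\Psi(u)$. Now average over pairs. ∎

### A.2 The cost of a logarithmic singularity

For a scalar or vector function $f$ on a compact set, let $\|f\|_*$ be the infimum of all $B$ such that $f$ is a uniform limit of finite sums
$$\sum_r c_r\operatorname{ReLU}(u_r\cdot x+b_r),\qquad\sum_r\|c_r\|\,\|(u_r,b_r)\|\le B .$$
This quantity is homogeneous and subadditive. A fixed translation changes it by at most a constant factor.

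**Lemma A.1.** *Depth-$n$ networks have the following properties.*

*(a) If the cost is $R$, then $\operatorname{Lip}(z)\le R^{n/2}$ and $\operatorname{Lip}(h)\le R^{(n-1)/2}$.*

*(b) If $z,z'$ have costs $R,R'$, then $z+z'$ can be realized with cost $R+R'$. For $0<t\le1$, the function $tz$ can be realized with cost at most $t^\beta R$.*

*(c) An $\mathbb R^C$-valued function $f$ with $\|f\|_*<B$ is a uniform limit of networks of cost at most $2CnB^\beta$.*

*Proof.* (a) Every weight matrix has operator norm at most $\sqrt R$.

(b) For the sum, place the networks side by side. For the multiple, scale each weight matrix by $t^{1/n}$ and each $b_l$ by $t^{l/n}$.

(c) Take a finite sum approximating $f/B$, and rescale its neurons so that $\|c_r\|=\|(u_r,b_r)\|$. Each of its two layers then has cost at most $1$. If $n>2$, carry the positive and negative parts of the output through identity layers and subtract them at the end. The total cost is at most $2Cn$, and only $b_1$ can be nonzero among the biases. Multiply $b_1$ and every weight matrix by $B^{1/n}$. ∎

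The losses are continuous under uniform convergence of the logits. When bounding $J^*$ from above, we may therefore treat $f$ as a network of cost $O(\|f\|_*^\beta)$.

**Lemma A.2.** *Fix a compact subset of $\mathbb R^m$ and a constant $K_0\ge1$. Every smooth function on $\mathbb R^m$ has finite norm $\|\cdot\|_*$ on this set. Moreover, let $0<s\le1$, and let $F$ be smooth and supported in $\{s/K_0\le\|w\|\le K_0\}$, with*
$$\|\nabla^lF(w)\|\le A\,(\|w\|/s)^{1/2}\|w\|^{-l}\qquad(0\le l\le m+2).$$
*Then $\|F\|_*\lesssim A/s$.*

*Proof.* Let $\psi$ be smooth and supported in the unit ball, and let $\hat\psi(u,r)$ be its integral over the hyperplane $u\cdot w=r$. For odd $m$, the Radon inversion formula (Helgason, 1999, Chapter I) states that
$$\psi(w)=\int_{S^{m-1}}g_u(u\cdot w)\,du,\qquad g_u(r)=c_m\,\partial_r^{m-1}\hat\psi(u,r),$$
for a constant $c_m$. Each $g_u$ is supported in $[-1,1]$, so
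$$\psi(w/t)=\frac1t\int_{S^{m-1}}\int_{-1}^1g_u''(\tau)\operatorname{ReLU}(u\cdot w-t\tau)\,d\tau\,du .$$
Riemann sums converge uniformly on compact sets. For $t$ bounded above, this gives
$$\|\psi(\cdot/t)\|_*\lesssim\|\psi\|_{C^{m+2}}/t . \tag{7}$$
For even $m$, multiply $\psi$ by a bump in one extra variable, apply the same argument in dimension $m+1$, and restrict. This again gives (7). The first claim follows after multiplying by a cutoff.

For the second claim, put $\chi_0(r)=\chi(r)-\chi(2r)$. This function is supported in $[1/6,2/3]$, and $\sum_{t\in2^{\mathbb Z}}\chi_0(r/t)=1$ for $r>0$. Thus
$$F=\sum_t\psi_t(\cdot/t),\qquad \psi_t(w)=F(tw)\,\chi_0(\|w\|),$$
where only $s/K_0\le t\le6K_0$ contributes. By hypothesis, $\|\psi_t\|_{C^{m+2}}\lesssim A(t/s)^{1/2}$. By (7),
$$\|F\|_*\lesssim As^{-1/2}\sum_tt^{-1/2}\lesssim A/s.\qquad∎$$

**Lemma A.3.** *Let $s>0$ be sufficiently small and let $f:\Gamma\to\mathbb R$. Suppose that, for every $a\ne b$, the function $f_{ab}(\lambda)=f(x_{ab}^\lambda)$ is smooth and constant on $[0,s/3]$. Suppose also that*
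$$|f(x_a)|\le As^{-1/2},\qquad|f_{ab}^{(l)}(\lambda)|\le A\rho^{-l}\quad(1\le l\le D+2).$$
*Then $\|f\|_*\lesssim A/s$.*

*Proof.* Fix smooth functions $\varphi_a$ equal to $1$ near $x_a$ and to $0$ near the other inputs. Put $g=f-\sum_af(x_a)\varphi_a$. The subtracted function has norm $O(As^{-1/2})$.

For small $s$, each $g_{ab}$ vanishes on $[0,s/3]$. On $[s/3,2/3]$ it satisfies
$$|g_{ab}^{(l)}(\lambda)|\lesssim A(\lambda/s)^{1/2}\lambda^{-l}\qquad(0\le l\le D+2).$$
Indeed, for $\lambda$ below a fixed constant, $g_{ab}=f_{ab}-f(x_a)$. Its derivatives are then bounded by hypothesis, and $|g_{ab}|\le A\log(3\lambda/s)$. For larger $\lambda\le2/3$, the function and these derivatives are $O(As^{-1/2})$.

Let $v=x_b-x_a$. Choose a smooth function $\zeta_{ab}$ on the unit sphere that equals $1$ at $v/\|v\|$ and is supported in a small cap around that point. Define
$$F_{ab}(w)=(\chi g_{ab})\big(\|w\|/\|v\|\big)\,\zeta_{ab}\big(w/\|w\|\big),$$
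with $\chi g_{ab}$ extended by zero beyond $2/3$.

By general position, the other segments ending at $x_a$ have different directions. All remaining segments have positive distance from $[x_a,x_a+2v/3]$. For a small enough cap, chosen independently of $s$, the function $F_{ab}(\cdot-x_a)$ therefore vanishes on $\Gamma\setminus[x_a,x_b]$.

Since $\chi(\lambda)+\chi(1-\lambda)=1$, we have $g=\sum_{a\ne b}F_{ab}(\cdot-x_a)$ on $\Gamma$. Lemma A.2 bounds the norm of each term by $O(A/s)$. ∎

**Lemma A.4.** *For each $\kappa>\alpha$, there is a function $z^\circ:\Gamma\to\mathbb R^C$ with*
$$\|z^\circ\|_*\lesssim1/\delta,\qquad\mathcal E(z^\circ)\lesssim\delta^{1+\alpha}.$$
*All its clean gaps equal $\log(1/\delta)$, and its elongations tend to $1+\kappa$ for every $\lambda\in(0,1)$.*

*Proof.* Put
$$r(\lambda)=\lambda+(\delta-\lambda)\,\chi(\lambda/\delta)+(1-\lambda)\,\chi\big((1-\lambda)/\delta\big).$$
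Then $r=\delta$ on $[0,\delta/3]$, $r=1$ on $[1-\delta/3,1]$, and $r=\lambda$ when $\rho\ge\delta$. Everywhere, $\max(\lambda,\delta/3)\le r\le\lambda+\delta$. In the two transition regions $|r^{(l)}|\lesssim\delta^{1-l}$ for $l\ge1$. Hence $|(\log r)^{(l)}|\lesssim\rho^{-l}$ on $(0,1)$ for each $l\ge1$.

At $x_{ab}^\lambda$, define
$$e^{z_k^\circ}=\begin{cases}r(1-\lambda),&k=y_a\ne y_b,\\ r(\lambda),&k=y_b\ne y_a,\\ 1,&k=y_a=y_b,\\ \delta^{1+\kappa}\big(r(\lambda)r(1-\lambda)\big)^{-\kappa},&k\text{ absent}.\end{cases}$$
This definition is unchanged by reversing the segment. For $\lambda\le\delta/3$, its value is $1$ when $k=y_a$ and $\delta$ otherwise, independently of $b$. So $z^\circ$ is well defined on $\Gamma$, and it has the stated gaps and elongations. Lemma A.3, applied to each coordinate with $s=\delta$, gives the norm bound.

Since $e^{z_k^\circ}\ge q_k$ for all $k$, and $r(\lambda)r(1-\lambda)\gtrsim\rho+\delta$,
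$$\mathrm{KL}(q\|\operatorname{softmax}z^\circ)\le\log\sum_ke^{z_k^\circ}\le\sum_k\big(e^{z_k^\circ}-q_k\big)\lesssim\delta(1+\rho/\delta)^{-\kappa}.$$
The loss bound follows from (6). ∎

### A.3 Proof of Theorem 2.1

**The optimal value and part 1.** We have $\mathcal A(z^\circ)\le C\delta$ and $\varepsilon\delta^{-\beta}=\delta^{1+\alpha}$. Lemmas A.1 and A.4 therefore give $J^*\lesssim\delta^{1+\alpha}$.

Consider any network with $J\lesssim\delta^{1+\alpha}$. It has $R\lesssim\delta^{-\beta}$. Each $\log p_k$ is a $2$-Lipschitz function of $z$. By Lemma A.1(a), these functions are $M$-Lipschitz in $\lambda$ for some $M\asymp1/\delta$. Apply Theorem 2.2 to a uniformly random ordered pair of distinct examples:
$$\delta^{1+\alpha}\ \gtrsim\ \mathcal E\ \gtrsim\ \delta^{1+\alpha}\sum_{a,b:\ y_a\ne y_b}\Psi\big(Mp_{y_b}(x_a)\big).$$
Since $\Psi\ge1$, every such network has $\mathcal E\asymp\delta^{1+\alpha}$. Hence $J^*\asymp\delta^{1+\alpha}$.

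Every term in the sum is bounded, and $\Psi(u)\ge|\log u|$. Since every class occurs, $p_k(x_a)\asymp\delta$ for all $k\ne y_a$. Then $p_{y_a}(x_a)=1-O(\delta)$, and taking logarithms gives part 1.

Theorem 2.2 also applies with $M=\max(2,cR^{1/\beta})$ for a suitable constant $c$. It forces this value to be $\gtrsim1/\delta$, so $R\gtrsim\delta^{-\beta}$.

**Part 2.** Let $t(\lambda)=\log(p_j(x_{ab}^\lambda)/\lambda)$. On $[\delta/2,1]$, this function is $K_1/\delta$-Lipschitz for a constant $K_1\ge1$. Fix $\lambda$ with $\rho\ge\delta$, and put $T=|t(\lambda)|$.

On the interval of radius $\delta\min(1,T)/(2K_1)$ around $\lambda$, we have $|t|\ge T/2$. On that interval, $q_j\ge\rho/2$ and the Beta density is $\asymp\rho^{\alpha-1}$. By (5),
$$\delta^{1+\alpha}\gtrsim\delta\rho^\alpha\min(T^3,T).$$
Since $\delta/\rho\le1$, it follows that $T\lesssim(\delta/\rho)^{\alpha/3}$.

For $\rho<\delta$, compare with the nearer of $\lambda=\delta$ and $\lambda=1-\delta$, using the Lipschitz bound on $\log p_j$. This gives $p_j\asymp\lambda+\delta$ on all of $[0,1]$. Reversing the segment gives the corresponding estimates for $p_i$, and subtraction gives the formula for $z_j-z_i$.

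**Part 3.** The mean bound follows from (5). To prove (2), take a small $s>0$. Define $f:\Gamma\to[0,1]$ by
$$f(x_{ab}^\lambda)=\big(1-\chi(\lambda/s)\big)\big(1-\chi((1-\lambda)/s)\big)$$
on the given segment, and by $f=0$ on all other segments. Lemma A.3 gives $\|f\|_*\lesssim1/s$.

By Lemma A.1, replacing $z$ with $z-fe_k$ adds $O(s^{-\beta})$ to the cost. It leaves $\mathcal A$ and the losses on the other segments unchanged. Since $q_k=0$ on the given segment, the divergence there changes by
$$\log\big(1-p_k(1-e^{-f})\big)\le-(1-e^{-1})\,p_k\mathbf 1_{\{\rho\ge s\}}.$$
An optimal network cannot be improved by more than $\varepsilon$. Therefore
$$\mathbb E_\lambda\big[p_k\mathbf 1_{\{\rho\ge s\}}\big]\lesssim\varepsilon s^{-\beta}.$$
Markov's inequality gives $\mathbb P(p_k\ge T\varepsilon)\lesssim s^\alpha+s^{-\beta}/T$. Taking $s=T^{-1/(\alpha+\beta)}$ proves (2) for large $T$, and for bounded $T$ it is trivial. This argument holds for every $\omega$.

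At the mixed input, $\log p_{y_a}=O_P(1)$. This follows from part 2 for different-class pairs and from the mean bound for same-class pairs. The numerator of $\gamma_{abk}$ is therefore at least $(1+\alpha)\log(1/\delta)-O_P(1)$, and at least $L-O_P(1)$ for optimal networks. By part 1, the denominator is $\log(1/\delta)+O(1)$. Both elongation bounds follow.

**Part 4.** The upper bound is $\|W^\top v\|\le\sqrt R$. For the lower bound, label three classes containing the support of $v$ so that $v_j$ is largest and $v_k$ is smallest, and call the third class $i$. Here $v_j,v_k$ denote coordinates of $v$. Then $v_j\ge1/\sqrt6$, $v_k<0$, and
$$v\cdot z=v_j(z_j-z_i)+v_k(z_k-z_i).$$
Choose $a,b$ with labels $i,j$, and fix $T\ge1$. By the mean bound in part 3, some $\lambda\in[T\delta,2T\delta]$ has $p_k(x_{ab}^\lambda)\lesssim\delta$, with a constant independent of $T$. Parts 1 and 2 then give
$$v\cdot\big(z(x_{ab}^\lambda)-z(x_a)\big)\ge\frac{\log T}{\sqrt6}-O(1).$$
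For a large constant $T$, this is at least $1$. Lemma A.1(a) now yields
$$1\lesssim\|W^\top v\|\,R^{(n-1)/2}\delta\lesssim\|W^\top v\|\,\delta^{1/n}.$$

**Sharpness.** Networks approximating $z^\circ$ closely enough, as in Lemma A.1(c), have $J\lesssim\delta^{1+\alpha}\asymp J^*$. Their elongations tend to $1+\kappa$. ∎

For the comparison with ordinary training in Section 2.6, take $z=L\sum_a\varphi_ae_{y_a}$. It has $\mathcal A\le C\varepsilon$ and cost $O(L^\beta)$. Every network within $\varepsilon$ of the infimum of $\mathcal A+\varepsilon R$ therefore has $\mathcal A\lesssim\varepsilon L^\beta$ and $R\lesssim L^\beta$.

### A.4 Proof of Theorem 2.3

Bound (2) was proved above for every $\omega$. Let $m$ be the clean margin, and put $m_0=\log(\omega/\delta^{1+\alpha})$. Then $\log(1/\delta)\le m_0\le L$. We must show that $m=m_0+o(L)$.

**Lower bound.** On each segment, add to $z^\circ$ the function
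$$L\chi(\lambda/\delta)\,e_{y_a}+L\chi\big((1-\lambda)/\delta\big)\,e_{y_b}.$$
By Lemma A.3, the result has norm $O(L/\delta)$. Its clean loss is at most $C\delta\varepsilon$.

Increasing logit $i$ by $g\ge0$ raises the divergence by at most $(1-q_i)g$. Here the increase is at most $\delta L$, and it occurs only when $\rho<\delta$. Since $\beta\le1$, we obtain $J^*\lesssim L\delta^{1+\alpha}$.

For an optimal network, this proves the bound on $\mathcal E$ and gives
$$\tfrac1N\log(1+e^{-m})\le\mathcal A\lesssim Le^{-m_0}\le L\delta\to0.$$
Hence $m\ge m_0-\log L-O(1)$.

**Upper bound.** Suppose that $m\ge m_0+cL$ along a sequence $\varepsilon\to0$, for some $c>0$. Put $S=\mathcal E+\varepsilon R$. Since $m-\log(1/\delta)\to\infty$, Theorem 2.1 with $\omega=0$ implies that $S/\delta^{1+\alpha}\to\infty$.

Let $t=c/(1+c)$ and $z'=(1-t)z+tz^\circ$. The margin of $z'$ is at least $(1-t)m\ge m_0$, so $\omega\mathcal A(z')\le C\delta^{1+\alpha}$. By convexity,
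$$\mathcal E(z')\le(1-t)\mathcal E(z)+O(\delta^{1+\alpha}).$$
By Lemma A.1, we can use $z'$ at cost $(1-t)^\beta R+O(\delta^{-\beta})$. Therefore
$$S-\varepsilon\le J^*\le(1-t)^\beta S+O(\delta^{1+\alpha}).$$
This gives $S\lesssim\delta^{1+\alpha}$, a contradiction. ∎

### A.5 Proof of Theorem 2.4

We first show that $J^*\lesssim\delta^{1+\alpha}$. The target $q$ is a linear function of the mixed input $x$. Let $P$ be the orthogonal projection onto the complement of the span of the $\mu_k$. At a mixed input,
$$U(x):=1-\|Px\|^2=\lambda(1-\lambda)\|\xi-\xi'\|^2 .$$
Thus $0\le U\le\min(1,4\rho)$. The moment assumption gives $\mathbb P(U\le t)\lesssim t^\alpha$.

Each point $w=(q_k,U)$ lies either on the axis $w_1=0$ or in the sector $0\le w_2\le4w_1$. Choose a smooth function $\zeta$ of $w/\|w\|$ that equals $1$ on this sector and is supported in $w_1>0$. Fix $\kappa>\alpha$, and define
$$F(w)=\big(1-\chi(\|w\|/\delta)\big)\,\chi(\|w\|/6)\Big[\zeta\log\frac{w_1}\delta-\kappa(1-\zeta)\log\frac{\|w\|}\delta\Big].$$
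Lemma A.2 gives $\|F\|_*\lesssim1/\delta$. Take $z_k=\log\delta+F(q_k,U)$. There are three cases.

- If $\|w\|<\delta$, then $e^{z_k}\asymp\delta$ and $q_k,U\le\delta$.
- If $\|w\|\ge\delta$ and $q_k>0$, then $e^{z_k}=q_k$.
- If $\|w\|\ge\delta$ and $q_k=0$, then $e^{z_k}=\delta(U/\delta)^{-\kappa}$.

Using $\log t\le t-1$, we get
$$\mathrm{KL}(q\|p)\le\sum_k\big(q_k\log(q_ke^{-z_k})-q_k+e^{z_k}\big)\lesssim\delta(1+U/\delta)^{-\kappa}.$$
By (6), $\mathcal E\lesssim\delta^{1+\alpha}$.

To realize this predictor, omit the common constant $\log\delta$. The maps $x\mapsto(q,U)$ and $(q,U)\mapsto(\delta F(q_k,U))_k$ have bounded norm $\|\cdot\|_*$ on fixed balls. Their composition is therefore a uniform limit of depth-three networks of bounded cost. Absorb the second-layer biases into the weights using one constant neuron in the first layer. Padding and rescaling as in Lemma A.1(c) gives depth $n$ and cost $O(\delta^{-\beta})$. This proves the upper bound on $J^*$.

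The inputs are bounded, so any network with $J\lesssim\delta^{1+\alpha}$ satisfies the hypothesis of Theorem 2.2 with $M\asymp1/\delta$. As before, $J^*\asymp\delta^{1+\alpha}$. Since $Y'$ is independent of $(X,Y)$, we also have, for every $k$,
$$\mathbb E\big[\mathbf 1_{\{Y\ne k\}}\Psi(Mp_k(X))\big]\lesssim1 .$$
The inequality $\Psi(u)\ge u/2$ gives $\mathbb E[1-p_Y(X)]\lesssim\delta$. The inequality $\Psi(u)\ge|\log u|$ gives $\log(p_k(X)/\delta)=O_P(1)$ on $\{Y\ne k\}$. This yields the matching lower bound and the formula for $\Pi z(X)$. The claim about absent classes follows from (5). ∎

### A.6 Proof of Theorem 3.1

**Part 1.** Replacing $W$ by $\Pi W$ preserves the loss and strictly lowers the penalty unless $W=\Pi W$. We may therefore restrict attention to $G=WW^\top/\lambda_H$ in the cone $\{G\succeq0:G\mathbf1=0\}$. Every matrix in this cone is attainable because $d\ge C-1$.

For fixed $W$ and target $q$, strong convexity gives a unique optimal feature. It satisfies
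$$h=W^\top(q-p)/\lambda_H,\qquad z=G(q-p),\qquad p=\operatorname{softmax}z .$$
Let $H$ denote entropy. We have $\mathrm{CE}(z,q)=\max_{p'}[H(p')+(p'-q)\cdot z]$, where the maximum is over probability vectors. The pair $(h,p)$ is a saddle point of the resulting min–max problem. Hence (4) reduces to minimizing
$$\mathcal F(G)=\mathbb E_q\max_{p'}\Big[H(p')-\tfrac12(q-p')^\top G(q-p')\Big]+\tfrac12\varepsilon^2\operatorname{tr}G,$$
and the inner maximum is attained only at $p$. The function $\mathcal F$ is continuous, convex and coercive, so it has a minimizer.

Suppose that $G_1$ and $G_2$ are minimizers. Then so is their midpoint, and its inner maximizer must also be the maximizer for $G_1$ and $G_2$, for almost every $q$. Thus $p$ and $z=\Pi\log p$ are the same for both. Stationarity of (4) in $W$ gives
$$\mathbb E\big[(q-p)(q-p)^\top\big]W=\varepsilon^2W. \tag{8}$$
It follows that $\mathbb E\,zz^\top=\varepsilon^2G^2$ at any minimizer, so $G_1=G_2$.

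The law of $q$ is invariant under permutations of the classes. The unique minimizer has the same invariance, so $G=g\Pi$ for some $g\ge0$.

**Part 2.** The right derivative of $\mathcal F(g\Pi)$ at $g=0$ is
$$\tfrac12\big((C-1)\varepsilon^2-\mathbb E\|q-\mathbf 1/C\|^2\big),$$
which is negative for small $\varepsilon$. Hence $g>0$. Using (8),
$$z=g(q-p),\qquad\mathbb E\|q-p\|^2=(C-1)\varepsilon^2. \tag{9}$$

Every target has an absent class $k$. We have $z_l+gp_l=gq_l$ for all $l$, and the probabilities are ordered like the logits. So class $k$ has the smallest logit, namely $-T$ with $T=gp_k$. The logits sum to zero, so they all lie in $[-T,(C-1)T]$. Consequently,
$$e^{-CT}/C\le p_k\le e^{-T},\qquad Te^T\le g\le CTe^{CT}.$$
If $g$ stayed bounded along a sequence $\varepsilon\to0$, then $p_k$ would be bounded below uniformly in $q$, contradicting (9). So $g\to\infty$, and $T\asymp\log g$ uniformly in $q$. It follows that
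$$\|q-p\|=\|z\|/g\asymp\min_lp_l\asymp(\log g)/g$$
uniformly in $q$. By (9), this common order is $\varepsilon$. Thus $p_l\gtrsim\varepsilon$ and $|p_l-q_l|\lesssim\varepsilon$ for every $l$, which gives $p_l\asymp q_l+\varepsilon$. ∎
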